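\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Proof of the Sharp Lower Bound for Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the worst-case error of matching pursuit, also called the pure greedy algorithm, for targets in the variation space of a dictionary. Sil'nichenko bounded the error after $n$ steps by $O(n^{-\alpha_*})$, where $\alpha_*\approx 0.182$, and Klusowski and Siegel proved that no larger exponent is possible. We give a short, self-contained proof of their theorem. The Gram matrix of the residuals is written down in closed form, the greedy selection rule is checked by differentiation, and positivity of the matrix follows from one elementary Fourier transform. The argument needs no numerical verification, and it also gives the lower bound at the exponent $\alpha_*$ itself.
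\end{abstract}

\section{Introduction}

Matching pursuit \cite{MZ} builds a sparse approximation of a signal one term at a time, always using the dictionary element best correlated with the current residual. This paper concerns how slowly it can converge.

Throughout, a dictionary is a set $\mathbb{D}=-\mathbb{D}$ of unit vectors in a real Hilbert space $H$. Given a target $f\in H$, the algorithm produces the iterates
\begin{equation}\label{pga}
 f_0=0,\qquad d_n\in\argmax_{d\in\mathbb{D}}\langle f-f_{n-1},d\rangle,\qquad f_n=f_{n-1}+\langle f-f_{n-1},d_n\rangle d_n .
\end{equation}
The size of the target is measured by the variation norm
\[
 \|f\|_{\mathcal{K}_1(\mathbb{D})}=\inf\{t>0:\ f\in t\,\overline{\operatorname{conv}}(\mathbb{D})\},
\]
and the variation space $\mathcal{K}_1(\mathbb{D})$ consists of the $f$ for which this is finite.

Upper bounds of the form
\begin{equation}\label{upper}
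 \|f-f_n\|\le C\|f\|_{\mathcal{K}_1(\mathbb{D})}\,n^{-\alpha},
\end{equation}
valid for all dictionaries, were obtained by DeVore and Temlyakov \cite{DT} with $\alpha=1/6$ and by Konyagin and Temlyakov \cite{KT} with $\alpha=11/62$. Sil'nichenko \cite{Sil} (we quote the result as it is stated in \cite{KS}) reached the exponent
\[
 \alpha_*=\frac{\gamma}{2(2+\gamma)}\approx0.182,
\]
in which $\gamma>1$ solves
\begin{equation}\label{gamma}
 (1+\gamma)^{\frac1{2+\gamma}}\left(1+\frac1{1+\gamma}\right)=1+\frac1\gamma .
\end{equation}

In the other direction, Livshitz and Temlyakov \cite{LT} found an example with error at least $cn^{-0.27}$, and Livshits \cite{Liv} one with error at least $cn^{-0.1898}$. Klusowski and Siegel \cite[Theorem 1]{KS} then identified the sharp exponent by constructing, for each $\alpha>\alpha_*$, an example with error at least $cn^{-\alpha}$. They define the dictionary recursively in coordinates from a smooth profile function and analyze the recursion asymptotically. The profile comes from a non-linear integral equation, which they solve by Schauder's fixed point theorem after checking the hypotheses numerically. We know of no other proof.

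Our purpose is to give a much shorter argument. It yields the following slightly stronger statement.

\begin{theorem}\label{main}
 There are a dictionary $\mathbb{D}\subset\ell^2$, an integer $N\geq 1$, and a linear combination $f$ of two elements of $\mathbb{D}$, such that the maximizer in \eqref{pga} is unique at every step and
 \begin{equation}\label{exact}
  \|f-f_n\|=(2\alpha_*)^{-1/2}(n+N)^{-\alpha_*}\qquad(n\ge0).
 \end{equation}
 In particular, $f\in\mathcal{K}_1(\mathbb{D})$, and there is a $C>0$ such that
 \[
  \|f-f_n\|\ge C\|f\|_{\mathcal{K}_1(\mathbb{D})}\,n^{-\alpha}\qquad\text{for all }n\ge1\text{ and all }\alpha\ge\alpha_* .
 \]
\end{theorem}

The case $\alpha>\alpha_*$ is the theorem of Klusowski and Siegel, and the case $\alpha=\alpha_*$ appears to be new. Together with Sil'nichenko's bound, it shows that the worst-case error has exact order $n^{-\alpha_*}$, which answers the question in \cite[p.~95]{Tem}. The proof uses none of the results quoted above. Beyond calculus, it needs only Plancherel's theorem, Young's convolution inequality, and the fact that a positive semidefinite matrix is a Gram matrix.

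Several ideas are borrowed. The plan of prescribing a power law for the residual norms, with a new dictionary element at every step, follows \cite{LT,Liv,KS}. From \cite{KS} we also take the principle that the example should make Sil'nichenko's analysis tight, and the device of tilting a dictionary element slightly toward $f$ so that $f$ has finite variation norm. Describing a worst case through its Gram matrix is standard in the performance estimation of first-order methods \cite{DrT,THG}. What we add is an explicit kernel, a way of sampling it that obeys the greedy rule exactly, and the proof of positivity. We do not treat the variant of the algorithm with shrinkage.

\section{Construction of the Worst-Case Dictionary}

Here we define the example and reduce Theorem \ref{main} to two propositions.

\subsection{The Gram Matrix}

Put
\[
 T=1+\gamma>2,\qquad \beta=\frac1{T+1},\qquad w(t)=t^{\beta-1},\qquad q_n=\left(\int_n^{n+1}w^2\right)^{1/2}\quad(n\geq 1).
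\]
Then $1-\beta=\beta T$ and $1-2\beta=\beta\gamma=2\alpha_*$. Equation \eqref{gamma} can be written in either of the forms
\begin{equation}\label{T}
 T^{\beta}+T^{\beta-1}=T/\gamma,\qquad\qquad T^{-\beta}=1-T^{-2}.
\end{equation}

We look for a run of the algorithm in which the step from the residual $r_n$ to $r_{n+1}$ has length $q_n$. As motivation only, note that any such run satisfies, for $m<n$,
\[
 \|r_m\|^2-q_m\sum_{m\le k<n}q_k\ \le\ \langle r_m,r_n\rangle\ \le\ q_n\Big(\|f\|_{\mathcal{K}_1(\mathbb{D})}+\sum_{k<m}q_k\Big).
\]
We use a continuous version of the left side for nearby times, and of the right side for distant times. For $s,t>0$, define
\begin{equation}\label{kernel}
 \Gamma(s,t)=
 \begin{cases}
  \displaystyle\int_t^\infty w^2=\frac{t^{2\beta-1}}{\beta\gamma}, & t\le s,\\[3mm]
  \displaystyle\int_s^\infty w^2-w(s)\int_s^t w=\frac{Ts^{2\beta-1}}{\beta\gamma}-\frac{s^{\beta-1}t^\beta}{\beta},\quad & s\le t\le Ts,\\[3mm]
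  \displaystyle w(t)\int_0^s w=\frac{s^\beta t^{\beta-1}}{\beta}, & Ts\le t.
 \end{cases}
\end{equation}
The first two formulas agree at $t=s$, and the last two agree at $t=Ts$ by the first identity in \eqref{T}. (The number $1/T$ is the critical parameter $\tau^*$ of \cite{KS}.) The Gram matrix of the residuals will be
\begin{equation}\label{gram}
 G(m,n)=G(n,m)=\Gamma(m+1,n)\qquad(1\le m\le n).
\end{equation}
Because of the shift in the first argument, the first line of \eqref{kernel} gives
\begin{equation}\label{diagonal}
 G(n,n)=\frac{n^{-2\alpha_*}}{2\alpha_*},\qquad G(n,n+1)=G(n+1,n+1)=G(n,n)-q_n^2 .
\end{equation}
We need two further facts about $G$, which are proved in Sections \ref{sec-greedy} and \ref{sec-positive}.

\begin{proposition}\label{greedy}
 For all positive integers $k\ne n$,
 \[
  |G(n,k)-G(n,k+1)|<q_nq_k .
 \]
 Moreover, $G(m,n)=O(q_n)$ as $n\to\infty$ for each fixed $m$.
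\end{proposition}

\begin{proposition}\label{positive}
 If $N$ is large enough, then the matrix $(G(m,n))_{m,n\ge N}$ is positive semidefinite, meaning that its quadratic form is non-negative on finitely supported sequences.
\end{proposition}

\subsection{The Dictionary}

\begin{proof}[Proof of Theorem \ref{main}]
 Take $N$ from Proposition \ref{positive} and fix a unit vector $e\in\ell^2$. There are vectors $r_n\in\ell^2$, $n\ge N$, orthogonal to $e$, with $\langle r_m,r_n\rangle=G(m,n)$. Indeed, the finitely supported sequences with the form $G$, taken modulo null vectors, make a separable inner product space, and this embeds isometrically in $e^\perp$. Set
 \[
  f=r_N,\qquad g_n=\frac{r_n-r_{n+1}}{q_n}\quad(n\ge N).
 \]
 By \eqref{diagonal} and Proposition \ref{greedy},
 \begin{equation}\label{selection}
  \|g_n\|=1,\qquad\langle r_n,g_n\rangle=q_n,\qquad|\langle r_n,g_k\rangle|<q_n\quad(k\ne n).
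 \end{equation}
 Since $\langle r_n,f\rangle=G(N,n)=O(q_n)$, we can choose $\epsilon>0$ with $\epsilon\|f\|<1$ and $\epsilon|\langle r_n,f\rangle|<q_n$ for all $n\ge N$. Define
 \[
  g_\pm=\epsilon f\pm\sqrt{1-\epsilon^2\|f\|^2}\;e,\qquad \mathbb{D}=\{\pm g_+,\pm g_-\}\cup\{\pm g_n:\ n\ge N\}.
 \]
 The $g_\pm$ are unit vectors with $|\langle r_n,g_\pm\rangle|<q_n$. Also $f=(g_++g_-)/(2\epsilon)$, so $\|f\|_{\mathcal{K}_1(\mathbb{D})}\le1/\epsilon$.

 In view of \eqref{selection}, $g_n$ is the unique maximizer of $\langle r_n,d\rangle$ over $d\in\mathbb{D}$, and one step of \eqref{pga} takes the residual $r_n$ to $r_n-q_ng_n=r_{n+1}$. Hence $f-f_n=r_{N+n}$, and \eqref{exact} follows from \eqref{diagonal}. The last assertion holds with $C=\epsilon(2\alpha_*)^{-1/2}(N+1)^{-\alpha_*}$.
\end{proof}

If dictionaries are required to have dense span, add to $\mathbb{D}$ an orthonormal basis of $\mathbb{D}^\perp$ and its negatives. These vectors are orthogonal to every residual, so they are never selected.

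\section{Proof of Proposition \ref{greedy}}\label{sec-greedy}

\subsection{Derivative Formulas}

Write $\rho=t/s$. Differentiating \eqref{kernel}, and using $1-\beta=\beta T$ and $1-2\beta=\beta\gamma$, gives the following table.
\begin{equation}\label{table}
 \renewcommand{\arraystretch}{1.4}
 \begin{array}{r|ccc}
  & \quad\rho<1\quad & \quad1<\rho<T\quad & \quad\rho>T\quad\\ \hline
  \partial_s\Gamma\,/\,(w(s)w(t)) & 0 & T\rho(1-\rho^{-\beta}) & 1\\
  -\partial_t\Gamma\,/\,(w(s)w(t)) & \rho^{\beta-1} & 1 & T/\rho\\
  \partial_s\partial_t\Gamma\,/\,(w(s)w(t)) & 0 & (1-\beta)/s & -(1-\beta)/t
 \end{array}
\end{equation}
On $[1,T]$ the function $T\rho(1-\rho^{-\beta})$ increases from $0$ to $T^2(1-T^{-\beta})$, which equals $1$ by \eqref{T}. The first two rows are therefore continuous in $\rho$. Thus $\Gamma$ is $C^1$ and piecewise smooth, and
\begin{equation}\label{lipschitz}
 |\partial_s\Gamma(s,t)|\le w(s)w(t)\quad\text{for all }s,t,\qquad\quad|\partial_t\Gamma(s,t)|\le w(s)w(t)\quad\text{for }s\le t.
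\end{equation}

\subsection{Estimates for the Inner Products}

If $k>n$, then \eqref{gram} and \eqref{lipschitz} give
\[
 |G(n,k)-G(n,k+1)|=|\Gamma(n+1,k)-\Gamma(n+1,k+1)|\le w(n+1)\int_k^{k+1}w .
\]
If $k<n$, they give the same bound:
\begin{align*}
 |G(n,k)-G(n,k+1)|&=|\Gamma(k+1,n)-\Gamma(k+2,n)|\\
 &\le\int_k^{k+1}w(s+1)w(n)\,ds\le w(n+1)\int_k^{k+1}w ,
\end{align*}
because $(s+1)n\ge s(n+1)$ for $s\le n$ and $w$ is a negative power. Now $w(n+1)<q_n$ since $w$ is strictly decreasing, and $\int_k^{k+1}w\le q_k$ by the Cauchy--Schwarz inequality. This proves the first claim.

For the second, if $n\ge T(m+1)$ then $G(m,n)=\beta^{-1}(m+1)^\beta w(n)$, and $w(n)\le2w(n+1)<2q_n$. \qed

\section{Proof of Proposition \ref{positive}}\label{sec-positive}

In logarithmic variables, the mixed derivative $\kappa=\partial_s\partial_t\Gamma$ becomes a convolution kernel. With $L=\log T$, the last row of \eqref{table} says that, almost everywhere,
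\begin{equation}\label{phi}
 \kappa(s,t)=(st)^{\beta-3/2}\,\psi\Big(\log\frac ts\Big),\qquad
 \psi(x)=\frac{T}{T+1}\cdot\begin{cases}0,&x<0,\\ e^{x/2},&0\le x<L,\\ -e^{-x/2},&x\ge L.\end{cases}
\end{equation}
The function $\psi$ is bounded and integrable. We first prove a positivity estimate for $\psi$, and then transfer it to $G$.

\subsection{A Fourier Estimate}

\begin{lemma}\label{fourier}
 There is a $\delta>0$ such that every real $z\in L^2(\mathbb{R})$ satisfies
 \[
  \|z\|_2^2+2\iint z(u)z(v)\psi(v-u)\,du\,dv\ge\delta\|z\|_2^2 .
 \]
\end{lemma}

\begin{proof}
 By Plancherel's theorem, it suffices to bound $\sigma(\xi)=1+2\int\psi(x)\cos(\xi x)\,dx$ below by a positive constant for $\xi\ge0$. A primitive of $e^{\pm x/2}\cos\xi x$ is $e^{\pm x/2}(\pm\frac12\cos\xi x+\xi\sin\xi x)/(\frac14+\xi^2)$, and $e^{L/2}=\sqrt T$. Hence
 \[
  \big(\tfrac14+\xi^2\big)\sigma(\xi)=\tfrac14+\xi^2+2\sqrt T\,\xi\sin L\xi+\frac{\gamma\sqrt T\cos L\xi-T}{T+1}.
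 \]
 For $x\ge0$ we have $\cos x\ge1-x^2/2$ and $\sin x\ge-x/4$. (The latter needs checking only on $[\pi,4]$, where $\sin x\ge\pi-x\ge-x/4$.) Therefore $(\frac14+\xi^2)\sigma(\xi)\ge\frac14A+B\xi^2$, where
 \[
  A=\frac{4\gamma\sqrt T-3\gamma-2}{T+1},\qquad B=1-\frac{L\sqrt T}{2}\left(1+\frac{\gamma L}{T+1}\right).
 \]
 Since $4\sqrt T>5$ and $\gamma>1$, we have $A>0$. By the second identity in \eqref{T},
 \[
  L=(T+1)\log T^\beta=(T+1)\log\Big(1+\frac1{T^2-1}\Big)<\frac1{T-1}=\frac1\gamma .
 \]
 As $T>2$, this gives $L\sqrt T<\sqrt T/(T-1)<\sqrt2$ and $\gamma L/(T+1)<1/3$. Thus $B>1-2\sqrt2/3>0$, and we may take $\delta=\min(A,B)$.
\end{proof}

\subsection{Positivity of the Gram Matrix}

Consider the symmetric matrix of mixed differences
\[
 V(m,n)=G(m,n)-G(m+1,n)-G(m,n+1)+G(m+1,n+1).
\]
As $M\to\infty$, we have $G(M,M)\to0$ by \eqref{diagonal} and $G(m,M)\to0$ by Proposition \ref{greedy}. Telescoping therefore gives
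\[
 G(m,n)=\lim_{M\to\infty}\ \sum_{m\le j<M}\ \sum_{n\le k<M}V(j,k).
\]
For a finitely supported sequence $(a_n)_{n\geq N}$, it follows that $\sum a_ma_nG(m,n)$ is the limit of $\sum_{N\le j,k<M}b_jb_kV(j,k)$, where $b_j=a_N+\dots+a_j$. So it is enough to show that $(V(m,n))_{m,n\ge N}$ is positive semidefinite.

By \eqref{diagonal}, $V(n,n)=q_n^2=\int_n^{n+1}w^2$. For $m<n$, \eqref{gram} and the fundamental theorem of calculus give
\[
 V(m,n)=\int_m^{m+1}\!\!\int_n^{n+1}\kappa(s+1,t)\,dt\,ds ,
\]
since $\Gamma$ is $C^1$ and piecewise smooth. For $m\ge n$ this double integral vanishes, because $t\le s+1$ on its domain.

Let $(c_n)_{n\ge N}$ be a finitely supported real sequence. Put $c(t)=c_{\lfloor t\rfloor}$ for $t\ge N$ and $c(t)=0$ for $0<t<N$. Then
\[
 Q:=\sum_{m,n\ge N}c_mc_nV(m,n)=\int c(t)^2w(t)^2\,dt+2\iint c(s)c(t)\,\kappa(s+1,t)\,ds\,dt .
\]
Substitute $s=e^u$ and $t=e^v$, and set $z(u)=e^{(\beta-1/2)u}c(e^u)$ and $h(u)=\log(1+e^{-u})$, so that $s+1=se^{h(u)}$. By \eqref{phi},
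\begin{equation}\label{Q}
 Q=\|z\|_2^2+2\iint z(u)z(v)\,e^{(\beta-3/2)h(u)}\,\psi\big(v-u-h(u)\big)\,du\,dv .
\end{equation}

With $h=0$ this would be the form in Lemma \ref{fourier}, and $0\le h(u)\le1/N$ wherever $z(u)\ne0$. To bound the difference, let $0\le h\le1/N$ and $E_N=[0,1/N]\cup[L,L+1/N]$. If $x\notin E_N$, then $x$ and $x-h$ fall under the same case of \eqref{phi}, so $e^{(\beta-3/2)h}\psi(x-h)=e^{-\lambda h}\psi(x)$ with $\lambda\in\{1-\beta,2-\beta\}$. Consequently, for every $x$,
\[
 \big|e^{(\beta-3/2)h}\psi(x-h)-\psi(x)\big|\le\eta_N(x):=\frac2N|\psi(x)|+2\|\psi\|_\infty\mathbf{1}_{E_N}(x).
\]
Young's inequality gives $\iint|z(u)z(v)|\,\eta_N(v-u)\,du\,dv\le\|\eta_N\|_1\|z\|_2^2$. Hence, by \eqref{Q} and Lemma \ref{fourier},
\[
 Q\ge\big(\delta-2\|\eta_N\|_1\big)\|z\|_2^2\ge\left(\delta-\frac{4\|\psi\|_1+8\|\psi\|_\infty}{N}\right)\|z\|_2^2 .
\]
So $Q\ge0$ for every choice of $(c_n)$ as soon as $N\ge(4\|\psi\|_1+8\|\psi\|_\infty)/\delta$. \qed

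\begin{thebibliography}{10}

\bibitem{DT} R.~A. DeVore and V.~N. Temlyakov, Some remarks on greedy algorithms, \emph{Adv. Comput. Math.} \textbf{5} (1996), 173--187.

\bibitem{DrT} Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, \emph{Math. Program.} \textbf{145} (2014), 451--482.

\bibitem{KS} J.~M. Klusowski and J.~W. Siegel, Sharp convergence rates for matching pursuit, \emph{IEEE Trans. Inform. Theory} \textbf{71} (2025), 5556--5569; arXiv:2307.07679.

\bibitem{KT} S.~V. Konyagin and V.~N. Temlyakov, Rate of convergence of pure greedy algorithm, \emph{East J. Approx.} \textbf{5} (1999), 493--499.

\bibitem{Liv} E.~D. Livshits, Lower bounds for the rate of convergence of greedy algorithms, \emph{Izv. Math.} \textbf{73} (2009), 1197--1215.

\bibitem{LT} E.~D. Livshitz and V.~N. Temlyakov, Two lower estimates in greedy approximation, \emph{Constr. Approx.} \textbf{19} (2003), 509--523.

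\bibitem{MZ} S.~G. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, \emph{IEEE Trans. Signal Process.} \textbf{41} (1993), 3397--3415.

\bibitem{Sil} A.~V. Sil'nichenko, Rate of convergence of greedy algorithms, \emph{Math. Notes} \textbf{76} (2004), 582--586.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, \emph{Math. Program.} \textbf{161} (2017), 307--345.

\bibitem{Tem} V.~N. Temlyakov, \emph{Greedy Approximation}, Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
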